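# Peeling a Fixed Polynomial: Gowers Norms and the Error Floor of Sparse-Graph Codes for Learning and Graph Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f:\{-1,1\}^n\to\mathbb R$ be a polynomial whose $s$ non-zero coefficients are supported on $S\subseteq\mathbb F_2^n$. Li and Ramchandran learn $f$ by aliasing its coefficients into $C$ groups of bins and running a peeling decoder. Their analysis draws $S$ at random, although their main application, the cut function of a hypergraph, has a highly structured support. We fix $f$, randomize only the subsampling matrices, and ask which property of $S$ decides whether peeling works.

The answer is its additive structure. Above the density evolution threshold, the decoder recovers all but $o(s)$ coefficients if and only if $S$ has additive energy $o(s^3)$. For every $S$, the error floor is $\Theta(G_C/s^C)$, where $G_C=\|1_S\|_{U^C}^{2^C}$ counts the $C$-dimensional cubes in $S$. This follows from an entropy inequality: in any set, the cube is the most frequent stopping pattern. As a consequence, $C\ge3$ groups learn a random polynomial of sparsity $2^{\delta n}$ when $\delta<1-1/(2^C-C)$, and no choice of $C$ matrices with $O(s)$ bins does so above this value. We also obtain sketching guarantees for every hypergraph of rank at most $(\frac12-\epsilon)\log_2s$, and the constant $\frac12$ is best possible.

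## 1 Introduction

Subsampling a polynomial on a subspace hashes its coefficients by a linear map. The framework of [1] uses a constant number of such maps and reads the outcome as a sparse-graph code. When the support is uniformly random, the code is locally a random tree, and density evolution gives the number of bins that a peeling decoder needs.

A learner cannot choose the support, but it can choose the maps. It is therefore natural to move the randomness from the polynomial to the subsampling matrices. The graph sketching application of [1] calls for this step, since its guarantee is conditional on peeling being successful. However, a linear map that merges two indices $x,y$ also merges every other pair with the same sum. Collisions are then correlated in a way that depends on $f$.

Which polynomials can be peeled, and what stops the decoder on the others? In this paper we show that the Gowers $U^2$ norm of the support decides whether density evolution applies, and that the $U^C$ norm measures the error floor.

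### 1.1 Problem Setup

Let $S\subseteq\mathbb F_2^n$ be the support of $f$, with $s=|S|\ge2$. We call its elements *keys*. Each group $c\in[C]$ has $B=2^b=\eta s$ bins and sends the key $x$ to the bin $h_c(x)=\mathbf M_c^Tx$. Unless stated otherwise, the matrices $\mathbf M_c\in\mathbb F_2^{n\times b}$ are independent and uniform.

Distinct keys *collide in color $c$* if they share a bin of group $c$. A set of keys is *connected* if it is connected by collisions. The oracle-based decoder of [1] repeatedly removes a key that is alone in one of its bins. A *stopping set* is a non-empty set of keys in which every member collides with another member in every color. The decoder halts at the union $U$ of all stopping sets, and its failure probability is $\mathbb P_F=\Pr(U\ne\emptyset)$.

Put $\lambda=1/\eta$. Density evolution [10] is the recursion
$$p_0=1,\qquad p_{j+1}=(1-e^{-\lambda p_j})^{C-1}.\tag{1}$$
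Its threshold $\eta_C$ is the infimum of the $\eta$ for which $p_j\to0$. Thus $\eta_2=1$, $\eta_3\approx0.4073$ and $\eta_4\approx0.3237$.

**Definition 1** (Cube Counts). *Let $G_k(S)$ be the number of tuples $(x,u_1,\dots,u_k)$ with $x+\mathrm{span}(u_1,\dots,u_k)\subseteq S$. The $u_i$ may be linearly dependent. Put*
$$\kappa_k=\frac{G_k(S)}{s^{k+1}},\qquad \kappa=\kappa_2,\qquad F(S)=\frac{G_C(S)}{s^C}=s\kappa_C.$$

The count $G_k(S)$ is the $2^k$-th power of the Gowers $U^k$ norm of $1_S$ under counting measure, and $G_2(S)$ is the additive energy. We always have $\kappa_k\le1$ and $\kappa\ge1/s$.

Throughout, $C\ge2$ is fixed and $\eta$ lies in a fixed compact interval of positive numbers. The condition $\eta>\eta_C$ applies to the whole interval. Implied constants never depend on $n$, $s$ or $S$. Logarithms are to base 2.

### 1.2 Our Approach and Contributions

The peeling analyses of [1–4] assume a random support. Amrollahi et al. [5] handle arbitrary supports with a number of hashing rounds that grows with $s$. For a constant number of groups, the closest result is that of Dahlgaard et al. [6, Theorem 7] on simple tabulation. This is the case in which each key has exactly one 1 in each of a constant number of blocks. They show that peeling succeeds when $\eta>1$ and $C\ge4$.

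Our two main theorems hold for every support.

**Theorem 1** (Partial Recovery). *Let $\eta>\eta_C$. There is a constant $a>0$ such that, for every $S$,*
$$\Omega\big(\kappa^{4^{C-2}}\big)\le \frac{\mathbb E|U|}{s}\le O(\kappa^a).$$
*The lower bound holds for every $\eta$. In particular, the decoder recovers all but $o(s)$ coefficients with probability $1-o(1)$ if and only if $\kappa\to0$.*

**Theorem 2** (Error Floor and Exact Recovery). *The following hold for every $S$.*

1. *For every $\eta$ and every fixed $m\ge2^C$, the expected number of keys that lie in a stopping set of size at most $m$ is $\Theta(F(S))$.*
2. *Let $C\ge3$ and $\eta>\eta_{C-1}$. There are a constant $a>0$ and an event $\mathcal E$ of probability $1-O(\kappa^a)$ such that $\mathbb E[\,|U|\,1_{\mathcal E}]=O(F(S))$. In particular, $G_C(S)=o(s^C)$ implies $\mathbb P_F\to0$.*

Pawar and Ramchandran [4] identified small trapping sets as the bottleneck of their designs for random supports. The main step in Theorem 2 is to show that cubes dominate all other stopping patterns on *every* support. We then find the exact number of groups needed for the ensemble of [1] (Section 3) and prove unconditional guarantees for hypergraph sketching (Section 4). Complete proofs are in the supplemental material.

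## 2 Stopping Sets of a Fixed Polynomial

### 2.1 Main Idea: A Simple Example

Take $n=4$, and let two groups read the first two and the last two bits of a key. The support $\{0000,0001,0100,0101\}$ has no single-ton. It is a square with one side in the kernel of each map.

In general, a cube $x+\mathrm{span}(u_1,\dots,u_C)\subseteq S$ with all $u_c\neq0$ is a stopping set as soon as $h_c(u_c)=0$ for every $c$. This has probability $B^{-C}$, which suggests the quantity $F(S)$.

- If the keys are linearly independent, every cube has at most two distinct points. Then $F=\Theta(s^{2-C})$, the usual floor of a random code.
- If $S$ is a subspace, then $F=s$.
- If $S$ is random of density $\rho$, cubes of full dimension contribute about $s\rho^{2^C-C-1}$.

### 2.2 Stopping Patterns: A Domination Inequality

To compare cubes with other stopping sets, we separate the shape of a set from its position in $S$.

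**Definition 2** (Stopping Pattern). *Let $W=W_1\oplus\dots\oplus W_k$ be a finite-dimensional space over $\mathbb F_2$. Two points are $c$-neighbors if their difference is a non-zero element of $W_c$. A non-empty set $T\subseteq W$ is a stopping pattern with $k$ colors if each of its points has a $c$-neighbor in $T$ for every $c\in[k]$.*

For any non-empty $T\subseteq W$, let $\dim T$ be the dimension of its affine hull. Let $\hom(T,S)$ be the number of affine maps from this hull to $\mathbb F_2^n$ that send $T$ into $S$.

There are many stopping patterns. Take a triangulated closed surface with a proper 3-coloring of its vertices, and give each vertex of color $c$ its own basis vector in $W_c$. The sums over the triangles form a stopping pattern. The octahedron gives the cube.

**Lemma 1** (Cube Domination). *For every stopping pattern $T$ with $k\ge1$ colors and every non-empty $S\subseteq\mathbb F_2^n$,*
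$$\frac{\hom(T,S)}{|S|^{\dim T+1}}\le\frac{G_k(S)}{|S|^{k+1}}.$$

The cube attains equality. The proof uses entropy and conditionally independent copies, in the manner of Kopparty and Rossman [8]; see [9] for domination inequalities between graphs. A general pattern has no reflection symmetry to exploit. Instead, we derive inequalities that involve two slices of the pattern at a time, and we average them around a cycle of slices.

Lemma 1 gives the second of the following estimates.

**Lemma 2.** *Fix $m$.*

1. *The expected number of connected sets of at most $m$ keys is $O(s)$.*
2. *The expected number of connected stopping sets of at most $m$ keys is $O(F(S))$.*
3. *The expected number of keys in stopping sets of size at most $2^C$ is $\Omega(F(S))$.*

### 2.3 Getting Rid of the Large Stopping Sets

Large patterns are too numerous for a union bound. However, a large stopping set contains many linearly independent collisions in some color $c$. By Theorem 1, the other $C-1$ groups already confine it to a set of density $\kappa^a$ that does not depend on $h_c$. Each independent collision then costs a fixed power of $\kappa$. A bounded number of them is enough, by the following weak form of an inequality of Shkredov [7].

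**Lemma 3.** *For $k\ge2$ we have $\kappa_k\ge\kappa^{4^{k-2}}$.*

## 3 Learning over the Polynomial Ensemble

For a random support we can work down to the threshold $\eta_C$. The converse holds for all subsampling matrices.

**Theorem 3** (Number of Groups). *Let $C\ge3$, and let $S$ be uniform among sets of size $s=2^{(\delta+o(1))n}$, where $0<\delta<1$. Put $\mu=s\,(s/2^n)^{2^C-C-1}$.*

1. *If $\mu\to0$ and $\eta>\eta_C$, then $\mathbb P_F\to0$.*
2. *If $\mu\to\infty$, then $\mathbb P_F\to1$ for any $C$ matrices with $O(s)$ bins each that are chosen independently of $S$.*

The critical exponent is therefore $\delta_C=1-1/(2^C-C)$.

| $C$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $\eta_C$ | 0.4073 | 0.3237 | 0.2850 | 0.2616 |
| $\delta_C$ | 4/5 | 11/12 | 26/27 | 57/58 |

Table 1: The thresholds of [1] and the sparsity exponents up to which they are valid.

Lemma 1 of [1] is stated without a restriction on $\delta$, and Theorem 3 supplies the restriction that it needs. Earlier constructions do let $C$ grow with $\delta$. For the analogous Fourier problem, [4, Table II] uses 6, 8, 11 and 14 groups at $\delta=2/3$, $0.99$, $0.999$ and $0.9999$. In the present setting 3, 7, 10 and 14 groups suffice, and the last three numbers cannot be lowered.

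Since $\mu$ may grow arbitrarily slowly and $\mathbb EF(S)=O(\mu+1)$, the threshold $s^C$ in Theorem 2 cannot be raised.

## 4 Application in Hypergraph Sketching

In a hypergraph with positive weights, an edge $e$ contributes a positive multiple of
$$1-2^{1-|e|}\sum_{x\subseteq e,\ |x|\text{ even}}\chi_x$$
to the cut function. The support is thus a union of subspaces. If the rank is $d$, every key has Hamming weight at most $d$, and this alone limits the number of cubes.

**Proposition 1.** *If every key has weight at most $d$, then $G_k(S)\le4^{kd}s^2$.*

**Proposition 2.** *Fix $\epsilon>0$. Let $f$ be any $s$-sparse polynomial of degree at most $d$, and let $s\to\infty$.*

1. *If $C\ge3$, $\eta>\eta_{C-1}$ and $d\le(\frac12-\frac1C-\epsilon)\log s$, then $\mathbb P_F\to0$.*
2. *If $\eta>\eta_C$ and $d\le(\frac12-\epsilon)\log s$, then $\mathbb P_F\to0$ after adding $O(1)$ groups with $o(s)$ bins each.*
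3. *There are hypergraph cut functions with $d\le\frac12\log s+1$ for which $\mathbb E|U|=\Omega(s)$ for every fixed $C$ and $\eta$.*

For noiseless cut queries, the oracle can be implemented exactly with standard syndrome offsets. Use the zero offset together with the at most $d\lceil\log(n+1)\rceil$ parity checks of a BCH code that corrects $d$ errors. Distinct keys then have distinct sign patterns, and each pattern determines its key.

All non-constant coefficients are negative. Hence a bin without the key $0$ is a single-ton exactly when its observations have equal non-zero magnitudes. A bin with the key $0$ is a single-ton exactly when its observations are all equal.

By part 2, the cut function of every such hypergraph is learned from
$$(C\eta+o(1))\,s\,\big(d\lceil\log(n+1)\rceil+1\big)$$
non-adaptive cut queries. With three main groups, the only requirement is $C\eta>3\eta_3\approx1.222$.

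## 5 Conclusions

The behavior of the peeling decoder on a fixed polynomial is governed by two Gowers norms of its support. Two refinements are not proved here.

- For an arbitrary support and the unmodified decoder, we prove exact recovery for $\eta>\eta_{C-1}$ and leave the range $\eta_C<\eta\le\eta_{C-1}$ open.
- Our general lower bound is in expectation. We show that a large $F(S)$ forces failure with high probability only for the random ensemble.

---

# Supplemental Material

We write $A_u=A\cap(A+u)$. Then $|A_u|$ is the number of ordered pairs in $A$ with sum $u$, and
$$G_1(A)=|A|^2,\qquad G_{k+1}(A)=\sum_uG_k(A_u).\tag{2}$$
The letters $K,K_1,K_2$ denote constants larger than 2. The proofs of Lemmas 1–3 do not use the theorems.

## 1 Proof of Theorem 1

The lower bound follows from Lemma 2(3) and Lemma 3. For the upper bound, choose a uniform *root* $x\in S$. We compare its neighborhood with a Poisson tree.

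### 1.1 Counting Trees

Let $\mathcal T$ be a rooted tree with edges colored by $[C]$. A *copy* of $\mathcal T$ is an injection into $S$ that sends the root to $x$ and each edge to a collision of its color. Let $Q_{\mathcal T}$ be the number of copies.

A set of keys is *free* if it is affinely independent and its bipartite graph of keys and bins has no cycle. Let $\mathcal G_L$ be the event that every connected set of at most $L$ keys containing $x$ is free.

**Lemma 4.** *There is a constant $K$ such that, if $\mathcal T$ has $t\le L$ vertices, then*
$$\big|\mathbb E[Q_{\mathcal T}1_{\mathcal G_L}]-\lambda^{t-1}\big|\le K^L\kappa.$$
*In particular, taking $t=1$ gives $\Pr(\mathcal G_L^c)\le K^L\kappa$.*

*Proof.* The edge differences of a tree on affinely independent keys are linearly independent. So for a tree with $j$ vertices and a set $\Omega\subseteq S^j$ of affinely independent tuples,
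$$\mathbb E[\text{number of copies in }\Omega]=\lambda^{j-1}|\Omega|/s^j.\tag{3}$$

Let $Q^*$ count the affinely independent copies of $\mathcal T$. A uniform $t$-tuple of keys is dependent with probability at most $2^t/s\le2^t\kappa$. Hence $|\mathbb EQ^*-\lambda^{t-1}|\le\lambda^{t-1}2^t\kappa$. On $\mathcal G_L$ we have $Q_{\mathcal T}=Q^*$, so it remains to bound $\mathbb E[Q^*1_{\mathcal G_L^c}]$.

Take an independent copy and a connected, non-free set $X\ni x$ of at most $L$ keys. Attach the missing keys of $X$ to the copy as leaves, one at a time along collisions, until the next key would destroy affine independence. This gives an independent copy of an enlarged tree with $j\le2L$ vertices. Counting colored plane forests shows that there are at most $K_1^L$ enlargements. One of two cases occurs.

*The process stops early.* Then the sum of some three or more keys of the enlarged copy lies in $S$. The number of quadruples of keys with a given sum $z$ is
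$$\sum_u|S_u||S_{u+z}|\le G_2(S).$$
So a given sum of at least three independent uniform keys lies in $S$ with probability at most $\kappa$. By (3), the expected number of such copies is at most $\lambda^{j-1}2^j\kappa$.

*All of $X$ is attached.* Then $X$ is independent, so its bipartite graph has a cycle. Some two keys of the copy must therefore collide in a color $c$ without being joined by a tree path of color $c$. By affine independence, their difference is outside the span of the edge differences of color $c$. The expected number of such copies is at most $\lambda^{j-1}Cj^2/B$, and $1/B\le\lambda\kappa$.

Summing over the enlargements proves the lemma. ∎

### 1.2 A Polynomial Majorant for Density Evolution

Unfold the collisions into a tree as follows. A vertex entered by color $c$ has, as its children of each color $c'\ne c$, the other keys in its bin of group $c'$. Regard the root as entered by color $C$.

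On $\mathcal G_L$ with $L\ge2D+1$, no key is repeated up to depth $D$. Consider a tree $\mathcal T$ of depth at most $D$ that obeys the same color rule. Its copies are then exactly its embeddings in the unfolding.

In the *Poisson tree*, each vertex has an independent Poisson$(\lambda)$ number of children in each permitted color. There the expected number of embeddings of $\mathcal T$ is $\lambda^{|\mathcal T|-1}$.

In either tree define $I_0(v)=1$ and
$$I_{j+1}(v)=\prod_{\text{permitted }c}\Big(1-\prod_{w\text{ a child of color }c}\big(1-I_j(w)\big)\Big).$$
A key of $U$ has $I_j=1$ for all $j$. In the Poisson tree, $\mathbb EI_j=p_j$.

Expanding the products gives $I_j(v)=\sum_Y\sigma(Y)$. Here $Y$ runs over the subtrees of depth at most $j$ rooted at $v$, and $\sigma(Y)\in\{0,\pm1\}$ depends only on the colored shape of $Y$. Let $n_R(v)$ count those subtrees with exactly $R$ vertices, and put
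$$\Phi(v)=\sum_{|Y|<R}\sigma(Y)+2^Rn_R(v).$$

If $n_R=0$, then $\Phi=I_j$. Otherwise every smaller subtree extends to one of size $R$, so the sum has at most $2^{R-1}n_R$ terms. In both cases,
$$I_j\le\Phi\le I_j+2^{R+1}n_R.$$

In the Poisson tree, $g_j=\sum_R4^R\,\mathbb En_R$ satisfies $g_0=4$ and $g_{j+1}=4e^{(C-1)\lambda g_j}$, so it is finite. Hence $\mathbb E\Phi\le p_j+2^{1-R}g_j$. Since $\eta>\eta_C$, we can fix $j$ and then $R$ so that
$$\max(1,\lambda)^2\,\mathbb E\Phi\le\tfrac12 .$$

### 1.3 Completing the Proof

Let $C\ge3$. Fix a complete binary tree with $m=2^\ell$ leaves in which the two edges below each vertex have distinct permitted colors. Let $Z$ be the sum, over its embeddings, of the product of $\Phi$ at the leaves.

Then $Z\ge0$ always, and $Z\ge1$ if $x\in U$. In the Poisson tree,
$$\mathbb EZ=\lambda^{2m-2}(\mathbb E\Phi)^m\le2^{-m}.$$

Moreover, $Z$ is a linear combination of embedding counts of trees with at most $(R+1)m$ vertices and depth at most $\ell+j$. The absolute values of its coefficients sum to $e^{O(m)}$. Applying Lemma 4 to each term with $L=(R+2j+3)m$ gives
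$$\Pr(x\in U)\le\mathbb E[Z1_{\mathcal G_L}]+\Pr(\mathcal G_L^c)\le2^{-m}+K_2^m\kappa.$$

Take $m$ to be the largest power of two with $K_2^m\le\kappa^{-1/2}$. The right side is then $O(\kappa^a)$ for a constant $a>0$. If no such $m$ exists, $\kappa$ is bounded below and there is nothing to prove.

For $C=2$ we have $\lambda<1$. Let $Z$ count the embeddings of an alternating path with $m$ edges. The same argument gives $\Pr(x\in U)\le\lambda^m+K_2^m\kappa$, and the same conclusion follows. ∎

## 2 Proof of Theorem 2

Every connected component of a stopping set is a stopping set. Part 1 therefore follows from Lemma 2(2) and 2(3).

For part 2, let $U_c\supseteq U$ be the set left by the decoder when group $c$ is ignored. Theorem 1 for $C-1$ groups gives $\mathbb E|U_c|=O(s\kappa^{2a})$ for some $a>0$. Define
$$\mathcal E_c=\{|U_c|\le s\kappa^a\},\qquad \mathcal E=\bigcap_c\mathcal E_c.$$
By Markov's inequality, $\Pr(\mathcal E)=1-O(\kappa^a)$. Put
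$$r=\lceil2\cdot4^{C-2}/a\rceil,\qquad m=2^{Cr},\qquad\Delta=\kappa^{-a/(2m)}.$$
By Lemma 3, $s\kappa^{ar/2}\le F(S)$.

Given $x\in U$, list the collisions inside its component of $U$ one at a time, starting from $x$, so that each has an endpoint already reached. Stop as soon as the listed differences of some color have rank $r$. The reached keys lie in an affine space of dimension at most $Cr$, so there are at most $m$ of them. We distinguish three kinds of keys $x$.

**Small component.** The list ends before any rank reaches $r$. Then $x$ lies in a connected stopping set of at most $m$ keys. By Lemma 2(2), the expected number of such keys is $O(F(S))$.

**High degree.** Some reached key collides with more than $\Delta$ keys of $S$. Take a path of at most $m$ keys from $x$ to that key, and add any $mr$ of its neighbors off the path.

If $\Delta>2(m+mr)$, this gives $\Omega(\Delta^{mr})$ connected sets of bounded size that contain $x$. By Lemma 2(1), the expected number of such $x$ is
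$$O(s\Delta^{-mr})=O(s\kappa^{ar/2}).$$
For smaller $\Delta$ this bound is trivial.

**Large rank.** Color $c$ reaches rank $r$, and no reached key has high degree. Condition on all matrices except $\mathbf M_c$. This fixes $U_c$ and all collisions of the other colors.

Call $(x,u_1,\dots,u_r)$ *admissible* if $x\in S$, the $u_i$ are linearly independent, and each $u_i$ equals $y+z$, where $z\in U_c$ and $y$ is reachable from $x$ in $m$ steps. A step does one of two things:

- it adds a vector of $\mathrm{span}(u_1,\dots,u_{i-1})$, possibly zero;
- it follows a collision of a color other than $c$, from a key with at most $\Delta$ neighbors in those colors.

Admissibility does not depend on $\mathbf M_c$, and there are at most
$$s\big((\Delta+2^r)^m|U_c|\big)^r$$
admissible tuples. For a key of the present kind, the listed collisions that raise the rank of color $c$ give an admissible tuple with $h_c(u_i)=0$ for all $i$. A given tuple has this property with probability $B^{-r}$. On $\mathcal E_c$, the conditional expected number of such keys is therefore
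$$O\big(s(\Delta^m\kappa^a)^r\big)=O(s\kappa^{ar/2}).$$

Summing over the three kinds and over $c$ gives $\mathbb E[|U|1_{\mathcal E}]=O(F(S))$. Thus $\mathbb P_F=O(\kappa^a+F(S))$. If $F(S)\to0$, then $\kappa\to0$ by Lemma 3, and so $\mathbb P_F\to0$. ∎

## 3 Proof of Theorem 3

Write $N=2^n$ and $\rho=s/N$, so that $\mu=N\rho^{2^C-C}$.

### 3.1 Achievability

There are $O(N^{j+1})$ tuples $(x,u_1,\dots,u_C)$ whose directions have rank $j$. The cube of each lies in $S$ with probability at most $\rho^{2^j}$. Hence
$$\mathbb EF(S)=O\Big(\sum_{j=0}^Cs^{j+1-C}\rho^{2^j-j-1}\Big)=O(\mu+\rho+1/s).$$
This tends to zero. By Lemma 2(2), it suffices to show that, with probability $1-o(1)$, all components of $U$ have size bounded by a constant.

This property passes to subsets of $S$. We may therefore enlarge $S$ to a set that contains each position independently with probability $\rho'=(1+o(1))\rho$.

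Put $q=N/B$ and $\gamma=\frac12\min(\delta,1-\delta)$. The intersection of two kernels has expected size at most $1+N/B^2$. So with probability $1-o(1)$, every bin consists of $q$ positions, and any two bins share at most $qN^{-\gamma}$ positions. Fix such matrices.

Condition on $x\in S$ and run a breadth-first search from $x$ to depth $2\ell$, where $\ell=\lceil2\log n\rceil$. The *forward bins* of a key are its bins other than the one through which it was found. To process a key, we test the untested positions of its forward bins one at a time. The keys found become its children.

A found key is a *shortcut* if one of its forward bins contains a key found earlier. With probability $1-O(N^{-2})$, the following three statements hold.

1. **The search finds $N^{o(1)}$ keys.** A bin contains more than $n$ keys with probability at most $(q\rho')^n/n!=N^{-\omega(1)}$. If no bin does, the search finds at most $(Cn)^{2\ell+1}$ keys.

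2. **There are at most $m_0=\lceil3/\gamma\rceil$ shortcuts.** Whether a position would be a shortcut is known before it is tested. While statement 1 holds, at most $qN^{-\gamma+o(1)}$ such positions are tested. Each is a key with probability $\rho'=O(1/q)$.

3. **No key of depth at most $\ell$ has $I_\ell=1$ in the search tree.** The search tree can be coupled to lie inside a Poisson tree of mean $\lambda'=\lambda+o(1)$, with all $C$ colors permitted at the root. For this mean $p_j\to0$ and $p_{j+1}\le(\lambda'p_j)^2$. Hence $p_\ell\le2^{-2^{\ell-O(1)}}=N^{-\omega(1)}$. The Poisson tree has $N^{o(1)}$ vertices of depth at most $\ell$ in expectation, and $I_\ell$ is monotone under inclusion of trees.

Call a key *special* if it is a shortcut, or is the first key found in a bin that contains a shortcut. There are at most $m_1=(C+1)m_0$ special keys.

Let $v$ be a processed key that is not special. Then $v$ is the first key found in each of its forward bins. Every other key in such a bin is a child of $v$ through that bin, because a key found through a different bin would be a shortcut.

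By statement 3, every key of $U$ at depth at most $\ell$ therefore has a special descendant, possibly itself. A non-special key of $U$ at depth less than $\ell$ has at least $C-1\ge2$ children in $U$. It is thus a branching vertex of the union of the paths from $x$ to the special keys, and there are at most $m_1$ such vertices.

So at most $2m_1$ keys of $U$ lie at distance less than $\ell$ from $x$. If $x\in U$, its component has at most $2m_1$ keys. A union bound over $x$ completes the proof.

### 3.2 Converse

Choose subspaces $V_c\subseteq\ker h_c$ of a common size $q=\Theta(1/\rho)$. With probability $1-o(1)$, the set $S$ contains a set $S'$ that includes each position independently with probability $\rho/2$.

Let $Z$ count the tuples $(x,u_1,\dots,u_C)$ with linearly independent $u_c\in V_c$ whose cube lies in $S'$. Since $q\to\infty$, there are $(1-o(1))Nq^C$ candidate tuples. Thus $\mathbb EZ=\Theta(Nq^C\rho^{2^C})=\Theta(\mu)$.

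A given cube meets $O(q^{C-i})$ candidate cubes in a flat of dimension $i$. Indeed, there are $O(1)$ choices for the flat and for its coordinates in the second cube. These choices determine the base point and $i$ of the directions from the remaining directions. Since $2^i-i$ is non-decreasing,
$$\frac{\mathrm{Var}\,Z}{(\mathbb EZ)^2}=O\Big(\sum_{i=0}^C\frac1{N\rho^{2^i-i}}\Big)=O(1/\mu).$$
By Chebyshev's inequality, $S$ contains a stopping set with probability $1-o(1)$. ∎

## 4 Proof of Lemma 1

Put $s=|S|$. We prove
$$\hom(T,S)\le G_k(S)\,s^{\dim T-k}$$
by induction on $k$. For $k=1$ this is the trivial bound $\hom(T,S)\le s^{\dim T+1}$. Let $k\ge2$.

For $R\subseteq T$, an affine map is determined by its restriction to $R$ and its values at $\dim T-\dim R$ further points of $T$. Hence
$$\hom(T,S)\le\hom(R,S)\,s^{\dim T-\dim R}.$$
We may therefore assume that $T$ is connected under the neighbor relation.

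Let $\mathrm{dir}\,R$ denote the span of the differences of $R$. If $R$ is connected, this space is spanned by differences of neighbors. Consequently
$$\mathrm{dir}\,R=\bigoplus_cW_c(R),\qquad W_c(R)=W_c\cap\mathrm{dir}\,R.\tag{4}$$

A *sheet* is a connected component of $T$ after all edges of one color have been deleted. A sheet $P$ is a translate of a stopping pattern with $k-1$ colors, and $k-1\le\dim P<\dim T$.

Let $\phi$ be uniform among the maps counted by $\hom(T,S)$. Write $\phi_R$ for its restriction to $R$, and $L_R$ for its linear part on $\mathrm{dir}\,R$. With $H$ denoting Shannon entropy, define for each sheet
$$\alpha(P)=H(\phi_P)-\dim P\cdot\log s,\qquad\beta(P)=H(\phi_P\mid L_P).$$

**Step (1): every sheet $P$ has a successor $P'$ such that**
$$H(\phi)\le\alpha(P)+\beta(P')+(\dim T-1)\log s.\tag{5}$$

Grow $P$ inside $T$, one neighbor at a time, to a connected set $R$ with $\dim R=\dim T-1$. By (4), we have $W_c(R)=W_c(T)$ for all colors but one, say $c^*$.

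Choose a point of $T$ outside the affine hull of $R$. Let $P'$ be the sheet through this point that omits $c^*$. Then $\mathrm{dir}\,P'\subseteq\mathrm{dir}\,R$, so $\phi_R$ determines $L_{P'}$. Also, $R\cup P'$ has the same affine hull as $T$. Therefore
$$H(\phi)=H(\phi_R)+H(\phi_{P'}\mid\phi_R)\le H(\phi_P)+(\dim R-\dim P)\log s+\beta(P'),$$
which is (5).

**Step (2): every sheet satisfies**
$$\alpha(P)+\beta(P)\le\log G_k(S)-(k-1)\log s.\tag{6}$$

Sample $L_P$, and then sample two copies $\psi,\psi'$ of $\phi_P$ that are conditionally independent given $L_P$. The pair has entropy $H(\phi_P)+\beta(P)$.

The two maps have the same linear part. Hence $\psi'=\psi+u$ for some vector $u$, and $\psi(P)\subseteq S_u$. By the induction hypothesis, the inequality $\dim P\ge k-1$ and (2), the number of possible pairs is at most
$$\sum_u\hom(P,S_u)\le\sum_uG_{k-1}(S_u)\,s^{\dim P-k+1}=G_k(S)\,s^{\dim P-k+1}.$$
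This gives (6).

**Step (3): average around a cycle.** There are finitely many sheets, so the successor map has a cycle. Along this cycle, the sum of $\alpha(P)+\beta(P')$ equals the sum of $\alpha(P)+\beta(P)$. Averaging (5) and applying (6) yields
$$\log\hom(T,S)=H(\phi)\le\log G_k(S)+(\dim T-k)\log s.\qquad∎$$

## 5 Proofs of Lemmas 2 and 3

**Lemma 2, parts 1 and 2.** Let $X$ be a connected set of at most $m$ keys. Let $V_c\subseteq\ker h_c$ be the span of the differences of its collisions of color $c$, so that $\dim V_c\le m$.

Choose $x\in X$ and isomorphisms $\iota_c:W_c=\mathbb F_2^{\dim V_c}\to V_c$. On $W=\bigoplus_cW_c$ define
$$\phi(w)=x+\sum_c\iota_c(w_c),$$
and let $T$ be the component of $0$ in $\phi^{-1}(X)$.

Suppose that $t\in T$ and that $y\in X$ collides with $\phi(t)$ in color $c$. Then $t+\iota_c^{-1}(\phi(t)+y)$ is a $c$-neighbor of $t$ that maps to $y$. It follows that $\phi(T)=X$ and that $T$ spans $W$. If $X$ is a stopping set, it also follows that $T$ is a stopping pattern.

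There are $O(1)$ possible pairs $(W,T)$. Fix one, and fix an affine map whose linear part is injective on each $W_c$. The probability that every $h_c$ vanishes on the image of $W_c$ is $B^{-\dim T}$. So each pair contributes at most $\hom(T,S)B^{-\dim T}$ to the expectation.

This is at most $s\lambda^{\dim T}$ in general. For a stopping pattern it is at most $F(S)\lambda^{\dim T}$, by Lemma 1. ∎

**Lemma 2, part 3.** Let $G^*$ count the tuples in $G_C(S)$ with all $u_c\ne0$. Taking all $u_c$ equal shows that $G^*\ge s(s-1)\ge s$. Replacing zero directions by the first non-zero one is an at most $2^C$-to-one map. Hence
$$G_C(S)\le s+2^CG^*\le(2^C+1)G^*.$$

Let $Z_x$ count the tuples in $G^*$ that are based at $x$ and satisfy $h_c(u_c)=0$ for all $c$. If $Z_x>0$, then $x$ lies in a stopping set of size at most $2^C$.

Condition on one tuple being counted. In a second tuple based at $x$, each direction either is unchanged or takes one of at most $s$ other values. Each changed direction costs a factor $1/B$, since distinct non-zero binary vectors are linearly independent. Thus $\mathbb EZ_x^2\le(1+\lambda)^C\,\mathbb EZ_x$. By Cauchy–Schwarz,
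$$\sum_x\Pr(Z_x>0)\ge\frac{\sum_x\mathbb EZ_x}{(1+\lambda)^C}=\frac{G^*}{(B+s)^C}=\Omega(F(S)).\qquad∎$$

**Lemma 3.** We include a proof for completeness. Write $A_{uv}=(A_u)_v$. For non-empty $A_{uv}$,
$$|A_{uv}|^4=|A_{uv}|^2\cdot\big(|A_u||A_v|\big)\cdot\frac{|A_{uv}|}{|A_u|}\cdot\frac{|A_{uv}|}{|A_v|}.$$
Summed over $u$ and $v$, the four factors give at most $G_3(A)$, $|A|^4$, $|A|^2$ and $|A|^2$. Since $G_2(A)=\sum_{u,v}|A_{uv}|$, Hölder's inequality yields
$$G_2(A)\le G_3(A)^{1/4}|A|^2.$$

Now sum this over $A=S_{u_1\cdots u_{k-2}}$. These sets satisfy $\sum|A|^2=G_{k-1}(S)\le s^k$. A second use of Hölder's inequality gives
$$G_k(S)\le G_{k+1}(S)^{1/4}\Big(\sum|A|^{8/3}\Big)^{3/4}\le G_{k+1}(S)^{1/4}s^{(3k+2)/4}.$$
This says that $\kappa_{k+1}\ge\kappa_k^4$, and the lemma follows by induction. ∎

## 6 Proofs of Propositions 1 and 2

**Proposition 1.** Choose a uniform tuple counted by $G_k(S)$, and view it as an affine map $\mathbb F_2^k\to S$. For each non-zero affine function $g:\mathbb F_2^k\to\mathbb F_2$, let $J_g\subseteq[n]$ be the set of coordinates of the map that equal $g$. These sets determine the tuple.

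For $\omega\in\mathbb F_2^k$, the sets $(J_g)_{g(\omega)=1}$ split the ones of the key at $\omega$ into $2^k$ labeled parts. This collection therefore takes at most $s2^{kd}$ values. Each $J_g$ belongs to at least $2^{k-1}$ of the $2^k$ collections.

Shearer's inequality [11] states that if every variable belongs to at least $j$ collections, then $j$ times the joint entropy is at most the sum of the entropies of the collections. Hence
$$2^{k-1}\log G_k(S)\le2^k(\log s+kd).\qquad∎$$

**Proposition 2.** For part 1, Proposition 1 gives $F(S)\le s^{-2C\epsilon}$, and Theorem 2 applies.

For part 2, fix an integer $k\ge\max(2,1/\epsilon)$. Proposition 1 gives $\kappa_k\le1/s$, so $\kappa\le s^{-4^{2-k}}$ by Lemma 3. By Theorem 1 and Markov's inequality, there is a constant $\theta\in(0,\frac12)$ such that $|U|\le s^{1-2\theta}$ with probability $1-o(1)$.

Add $\lceil1/\theta\rceil$ independent groups with $\Theta(s^{1-\theta})$ bins each. In each new group, a given key of $U$ collides with another key of $U$ with probability $O(s^{-\theta})$. By a union bound, with probability $1-o(1)$ every key of $U$ is a single-ton in some new group once $S\setminus U$ has been peeled.

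For part 3, take the complete $d$-uniform hypergraph on $2d$ vertices, with $d\ge2$. Its support consists of the even-weight vectors of weight at most $d$. By complementation, these fill at least half of the even-weight subspace $V$. Thus $\log s\ge2d-2$. Also,
$$G_2(S)=\sum_{u\in V}|S_u|^2\ge s^4/|V|\ge s^3/2.$$
So $\kappa\ge\frac12$, and the lower bound of Theorem 1 gives $\mathbb E|U|=\Omega(s)$. ∎
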